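# Estimating Residual Moments over Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that estimating the total frequency outside the top $k$ items of a strict update stream, to within $1\pm\epsilon$, takes $\Theta\big((k+\frac{\sqrt k}{\epsilon}\log(2+\frac1{\epsilon\sqrt k}))\log m\big)$ bits. Here the domain size $N$ and the stream mass $m$ satisfy $N\ge m\ge(2k/\epsilon)^4$, the error probability is constant, random bits are free, and query time is unrestricted. For residual $p$-th moments with $p>2$, we give bounds that are tight up to polylogarithmic factors over general update streams of polynomial mass, when $k\le N/4$ and $\Omega(N^{-1/p})\le\epsilon\le\frac1{10}$.

## 1 Introduction

A few items often account for most of the traffic in a network or most of the records in a log. Stream summaries exploit this: their errors depend only on the mass that remains once the most frequent items are set aside. To know how accurate such a summary is, or to set thresholds from it, one has to estimate this remaining mass.

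We consider streams of integer updates to a frequency vector $f\in\mathbb Z^N$, with $\sum_i|f_i|\le m$ at all times. Frequencies stay non-negative in the *strict update model* and may have either sign in the *general update model*. Let $f_{(r)}$ be the $r$-th largest of the values $|f_i|$, with $f_{(r)}=0$ for $r>N$. The *residual moments* are
$$m^{res}(k)=\sum_{r>k}f_{(r)},\qquad F_p^{res}(k)=\sum_{r>k}f_{(r)}^p .$$

The entropy algorithm of Bhuvanagiri and Ganguly [2] derives its thresholds from a $(1\pm\epsilon)$ estimate of $m^{res}(k)$. Their Theorem 3 states, without proof, that $O(\frac k\epsilon\log\frac k\delta\log m)$ bits suffice for this task over strict update streams, with error probability $\delta$. We determine how far this bound can be improved.

*Prior Work.* The method of [2] adapts an estimator for $F_2^{res}(k)$ from [8]. The work in [10] treats $k=1$ when one item dominates the stream. The usual approach for larger $k$ is to find a near-best $k$-sparse approximation, which needs $\Omega(k/\epsilon)$ linear measurements in $\ell_1$ [19]. For the related problem of estimating $\|f\|_\infty$ to within $\epsilon\|f\|_2$, a tight bound containing a factor $\log\frac1\epsilon$ is given in [12].

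For $p>2$, Li, Lin and Woodruff [14] estimate $F_p^{res}(k)$ in space $\tilde O(\epsilon^{-2p/(p-1)}k^{2/p}N^{1-2/p})$, where a tilde hides factors polylogarithmic in $N$. They show that $\Omega(k^{2/p}N^{1-2/p})$ bits are needed for sparse recovery, and leave the complexity of estimation open. Smaller space is obtained in [15] under structural assumptions on $f$.

*Contributions.* Space is the number of bits kept between updates by a one-pass algorithm that succeeds with probability $2/3$ and has free access to its random string.

**Theorem 1.** *Let $k\ge1$, $0<\epsilon\le\frac12$ and $N\ge m\ge(2k/\epsilon)^4$. The space complexity of estimating $m^{res}(k)$ to within $1\pm\epsilon$ over strict update streams is $\Theta(W\log m)$ bits, where*
$$W=k+\frac{\sqrt k}{\epsilon}\log\Big(2+\frac1{\epsilon\sqrt k}\Big).$$

Thus the term $k/\epsilon$ can be improved polynomially, and accuracy $\epsilon=1/\sqrt k$ costs asymptotically no more than constant accuracy. In the other direction, Theorem 3 of [2] cannot hold as stated: for fixed $k$ and $\delta$, it is too small by a factor $\log\frac1\epsilon$. This does not affect the entropy result of [2], which uses $\delta<1/m$.

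The quantity $\sqrt k/\epsilon$ also governs the higher moments.

**Theorem 2.** *Fix $p>2$, and let $m=N^c$ for a large enough constant $c$. There is a constant $C_p$ such that, for $1\le k\le N/4$ and $C_pN^{-1/p}\le\epsilon\le\frac1{10}$, the space complexity of estimating $F_p^{res}(k)$ to within $1\pm\epsilon$ over general update streams is*
$$\tilde\Theta\Big(k+N^{1-2/p}\big(\epsilon^{-2}+(\sqrt k/\epsilon)^{2/p}\big)\Big).$$

For constant $\epsilon$ this is $\tilde\Theta(k+k^{1/p}N^{1-2/p})$, which answers the question of [14] for space measured in bits.

The algorithm for Theorem 1 answers a query by exhaustive search, and the one for Theorem 2 takes polynomial time. Both are linear sketches, so their output depends on the stream only through $f$. Newman's argument [17] therefore replaces the free random string, non-uniformly, by $O(\log N+\log\log m)$ stored bits.

*Organization.* Section 2 proves the lower bound of Theorem 1. Section 3 presents a sketch for the values of large frequencies, and Section 4 uses it to match the lower bound. Section 5 proves Theorem 2. Logarithms are to base 2, a *counter* has $O(\log m)$ bits, and $x_+=\max(x,0)$.

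## 2 The Lower Bound

We first analyze an abstract problem about agreements between strings. Part (a) of the next lemma is related to the intersection size bounds of [18, 9], and for $q=2$ it is a form of the one-way Gap-Hamming bound. Part (b) is a form of the bound for sparse disjointness [6].

**Lemma 1.** *Let $n\ge q\ge2$. Let $X$ be uniform on $[q]^n$, let $Z$ be jointly distributed with $X$, and let $Y$ be uniform on $[q]^n$ and independent of $(X,Z)$. Put $A=|\{j:X_j=Y_j\}|$. Suppose that, with error probability at most $\frac1{400}$, a function of $(Z,Y)$ either*

*(a) estimates $A$ to within $\frac18\sqrt{n/q}$, or*

*(b) decides whether $A=0$, where $n=q$.*

*Then $I(X;Z)\ge\frac16n\log q$.*

*Proof.* Let $X'$ be a conditionally independent copy of $X$ given $Z$, drawn independently of $Y$. Let $A'$ count its agreements with $Y$, and let $h$ be the Hamming distance between $X$ and $X'$. We claim that if $h\ge n/8$, then with probability at least $\frac1{20}$ over $Y$, no answer is correct for both strings.

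In case (a), $D=A-A'$ is a sum of $h$ independent symmetric $\{0,\pm1\}$ variables. Its variance is $v=2h/q\ge n/(4q)\ge\frac14$, so $\mathsf E D^4\le v+3v^2\le7v^2$. By the Paley–Zygmund inequality, $|D|>\frac12\sqrt v\ge\frac14\sqrt{n/q}$ with probability at least $\frac9{112}$.

In case (b), $\Pr\{A=0\}\ge\frac14$ and $\Pr\{A'>0\mid A=0\}\ge1-e^{-1/8}$. By symmetry, exactly one of $A,A'$ vanishes with probability at least $\frac12(1-e^{-1/8})>\frac1{20}$.

The claim gives $\Pr\{h\ge n/8\}\le20\cdot\frac2{400}$, so $\mathsf Eh<n/4$. Let $H_2$ be the binary entropy function. Fano's inequality in each coordinate and concavity give
$$H(X\mid Z)=H(X\mid Z,X')\le H(X\mid X')\le n\big(H_2(\tfrac14)+\tfrac14\log(q-1)\big)\le\tfrac56n\log q.\qquad\square$$

**Lemma 2.** *Under the hypotheses of Theorem 1, every algorithm uses $s=\Omega(W\log m)$ bits.*

*Proof.* Reduce the error probability to $\frac1{800}$ by taking a median of $O(1)$ copies. We use geometrically weighted layers, as in [13].

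Alice has independent uniform strings $X^1,\dots,X^L\in[q]^n$. For each $\ell$ and $j$ she inserts $w_\ell$ copies of the item $(\ell,j,X^\ell_j)$. She sends the memory state $M$ to Bob. Bob has a uniform $\ell\in[L]$, the strings $X^{>\ell}$, and a uniform $Y\in[q]^n$. He deletes the layers above $\ell$ and inserts $w=w_\ell$ copies of each item $(\ell,j,Y_j)$. Layer $\ell$ now has $A$ items of frequency $2w$ and $2(n-A)$ items of frequency $w$.

Suppose that Bob can solve one of the problems of Lemma 1 for $X=X^\ell$. Fix the coins by averaging and take $Z=(M,\ell,X^{>\ell})$. The chain rule gives
$$s\ge\sum_{\ell=1}^L I(X^\ell;M\mid X^{>\ell})=L\cdot I(X;Z)\ge\tfrac16Ln\log q.\tag{1}$$
We make two choices of parameters. In both, the stream is strict, has mass at most $m$, and uses at most $Lnq+1\le N$ item names.

*The term $k$.* Let $n=\lfloor\frac{k+1}2\rfloor$, $q=\max(n,2)$ and $w_\ell=(8n)^{\ell-1}$. Take the largest $L$ with $(k+2)w_L\le m$, so that $L=\Omega(\log m/\log q)$. Bob adds $k+1-2n\in\{0,1\}$ new items of frequency $w$.

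There are now $k+1-A$ items of frequency at least $w$, and the others have total mass at most $w/7$. So $m^{res}(k)\ge w$ if $A=0$, and $m^{res}(k)\le w/7$ otherwise. Bob can therefore decide whether $A=0$, and (1) gives $s=\Omega(k\log m)$. When $n=1$, Bob's decision determines the bit $X$, so (1) follows directly from Fano's inequality.

*The second term.* Let $\kappa=\max(1,\lfloor k/800\rfloor)$, $q=\lfloor1/(24\epsilon\sqrt\kappa)\rfloor$ and $n=\kappa q$. If $q<1600$, then $W=O(k)$ and we are done. Otherwise $n\ge k$. Let $w_\ell=2^\ell$ and $L=\lfloor\log\frac m{3n}\rfloor=\Omega(\log m)$.

Bob knows the total mass, which is at most $3nw$. The top $k$ frequencies sum to $w(k+\min(A,k))$. Hence he learns $\min(A,k)$ to within $3\epsilon n\le\sqrt\kappa/8$. If $k<800$, then $n=q$ and this solves problem (b). If $k\ge800$, then $\Pr\{A>k\}\le\kappa/k\le\frac1{800}$, and it solves problem (a). Since $n\log q=\Omega\big(\frac{\sqrt k}\epsilon\log(2+\frac1{\epsilon\sqrt k})\big)$, the lemma follows from (1). $\square$

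## 3 The Value Sketch

Identifying the frequent items would cost a logarithmic factor more than Theorem 1 allows. We instead give each item a long random label whose digits have geometrically decreasing weights. The decoder learns only as many digits as the item's frequency makes visible. Weighted tree embeddings of this kind are used for sparse recovery in [11].

*The structure.* The parameters are integers $K\ge1$ and $\Lambda\ge2$, both $m^{O(1)}$. A scale $\Delta\ge m^{-c_0}$ is supplied at query time, where $c_0$ is a fixed constant.

Take a forest of $K\Lambda$ complete $b$-ary trees, called *cells*, where $b=512$. Each has depth $J=O(\log m)$, with $2^J\ge\max(K,m^{1+c_0})$. We write $|u|$ for the depth of a node $u$. Roots have depth 0, and a node counts as its own ancestor. Let $\phi(v)$ be the vector, indexed by nodes, that equals $2^{-|u|}$ at each ancestor $u$ of $v$ and is zero elsewhere.

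Each item $i$ receives an independent uniform leaf $\theta_i$. Put
$$y=\sum_if_i\,\phi(\theta_i).$$
Then $\mu(u)=2^{|u|}y_u$ is the total frequency below $u$. The sketch stores $Gy$ and $G'y$. Here $G$ and $G'$ are independent standard Gaussian matrices with $r=\lceil C_1K\log\Lambda\rceil$ rows, for a large constant $C_1$.

*Precision.* There are $m^{O(1)}$ Gaussians. For a suitable constant $c_1$, all are at most $m^{c_1}$ in absolute value, except with probability $1/\Lambda$, in which case the sketch gives up. We round the entries of $G\phi(\theta_i)$ and $G'\phi(\theta_i)$ to multiples of a small enough $m^{-O(1)}$. Every stored number then has $O(\log m)$ bits and is within $\Delta/(2m^{c_1})$ of its exact value. The sketch uses $O(K\log\Lambda)$ counters.

### 3.1 Algorithm

*Coarse fit.* A *candidate* is a vector $\sum_ja_j\Delta\,\phi(v_j)$ described by at most $K$ triples $(u_j,a_j,v_j)$ such that:

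- no node $u_j$ is an ancestor of another, and $\sum_j|u_j|\le K$;
- $a_j\in\{1,\dots,2^J\}$;
- $v_j$ is a descendant of $u_j$ at depth $\max(|u_j|,\lceil\log a_j\rceil)$.

The decoder finds a candidate $\hat y$ that minimizes $\|G\hat y-Gy\|_2$, using the stored value of $Gy$.

*Correction.* It computes $\tilde y=\hat y+\frac1rG'^{\mathsf T}(G'y-G'\hat y)$ and sets $\tilde\mu(u)=2^{|u|}\tilde y_u$.

*Reading the values.* A *configuration* $\nu$ of a cell is a set of atoms, each consisting of a leaf and a positive integer value. Let $\nu(u)$ be the total value below $u$. For an integer $d\ge0$, call $\nu$ *$d$-admissible* if it has fewer than $2^{d+1}$ atoms, these have distinct ancestors at depth $\min(d,J)$, and
$$|\nu(u)-\tilde\mu(u)|\le3\cdot2^d4^{|u|}\Delta\quad\text{for every node $u$ of the cell.}$$
Admissibility is preserved when $d$ increases. In each cell $c$, the decoder picks a configuration that is admissible for the least possible $d$. It subtracts $6\Delta$ from each value and returns the resulting multiset $V_c$.

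### 3.2 Analysis

For the rest of this section, $f\ge0$ and $\Delta$ are fixed independently of the coins of the sketch, and satisfy
$$\sum_i\min(f_i,\Delta)\le K\Delta.\tag{2}$$
An item is *heavy* if $f_i>\Delta$, and *light* otherwise. There are at most $K$ heavy items. The *load* of a cell is $\lambda_c=\sum_{i\in c}\min(f_i/\Delta,1)$. It is a sum of independent $[0,1]$ variables and has mean at most $1/\Lambda$.

**Lemma 3.** *There is an absolute constant $C_0$ such that, for every vector $y$ and every $x\ge2$, at most $(\Lambda x)^{C_0K}$ candidates lie within Euclidean distance $x\Delta\sqrt K$ of $y$.*

*Proof.* See Appendix A. $\square$

**Lemma 4.** *Let $\mathcal E$ be the event that the sketch does not give up, the heavy items have distinct leaves, and $\|y-\hat y\|_2\le256\Delta\sqrt K$. Then $\Pr\{\mathcal E\}\ge1-6/\Lambda$.*

*Proof.* For a heavy item $i$, let $D_i$ be the number of depths at which it shares an ancestor with another heavy item. Then $\mathsf ED_i\le\Lambda^{-1}\sum_db^{-d}\le2/\Lambda$. Two heavy items share a leaf with probability at most $K/(\Lambda b^J)\le1/\Lambda$. In $\sum_c\lambda_c^2$, the diagonal terms sum to at most $K$, and the cross terms have expectation at most $K/\Lambda$. So, except with probability $4/\Lambda$, the heavy leaves are distinct, $\sum_iD_i\le K$, and $\sum_c\lambda_c^2\le2K$.

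Fix such leaves. For each heavy $i$, let $a_i=\lfloor f_i/\Delta\rfloor$. Let $u_i$ and $v_i$ be the ancestors of $\theta_i$ at depths $D_i$ and $\max(D_i,\lceil\log a_i\rceil)$. These triples describe a candidate $z^*$. Setting $a_i=0$ for light items, we have
$$y-z^*=\sum_i(f_i-a_i\Delta)\phi(\theta_i)+\sum_{i\text{ heavy}}a_i\Delta\big(\phi(\theta_i)-\phi(v_i)\big).$$
The first sum has squared norm at most $\frac43\Delta^2\sum_c\lambda_c^2\le\frac83K\Delta^2$. The terms of the second have disjoint supports and squared norms at most $\Delta^2/3$. Hence $\|y-z^*\|_2\le\frac52\Delta\sqrt K$.

For a fixed $z\neq0$, the standard chi-square bounds are
$$\Pr\{\|Gz\|_2>2\sqrt r\|z\|_2\}\le e^{-r/2},\qquad\Pr\{\|Gz\|_2\le\eta\sqrt r\|z\|_2\}\le(\eta\sqrt e)^r.$$
By the first, and allowing for rounding, $\|G(\hat y-y)\|_2\le6\Delta\sqrt{rK}$ except with probability $e^{-r/2}$.

Let $x\ge512$ be a power of two. A candidate whose distance from $y$ is between $\frac x2\Delta\sqrt K$ and $x\Delta\sqrt K$ satisfies this inequality with probability at most $(20/x)^r\le x^{-r/2}$. By Lemma 3 there are at most $x^{2C_0K\log\Lambda}\le x^{r/4}$ such candidates. Finally, $e^{-r/2}+\sum_xx^{-r/4}\le1/\Lambda$ when $C_1$ is large. $\square$

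### 3.3 Error in the values

Fix a threshold $t_0\ge0$, and let $n_0$ be the number of items with $f_i>t_0$. For $t\ge t_0$ define
$$e_c(t)=\sum_{v\in V_c}(v-t)_+-\sum_{i\in c}(f_i-t)_+,$$
and let $\|e_c\|=\int_{t_0}^\infty|e_c'|$ be its total variation.

**Lemma 5.** *For $j=1,2$, we have $\mathsf E\big[1_{\mathcal E}\sum_c\|e_c\|^j\big]=O\big(\Delta^j(n_0+K/\Lambda)\big)$.*

*Proof.* Let $d_c$ be the least integer $d\ge0$ such that

1. $\lambda_c<2^{d+1}$;
2. the heavy items of $c$ have distinct ancestors at depth $\min(d,J)$;
3. $|\tilde y_u-y_u|\le2^{d+|u|}\Delta$ for every node $u$ of $c$.

We first show that
$$\Pr\{\mathcal E,\ d_c>d\}=O(\Lambda^{-2}b^{-d}).\tag{3}$$
By Chernoff's bound with $x=2^{d+1}$, condition 1 fails with probability at most $(e/(\Lambda x))^x=O(\Lambda^{-2}b^{-d})$. Condition 2 fails with probability at most $\Lambda^{-2}b^{-d}$ if $d<J$, and it holds on $\mathcal E$ if $d\ge J$.

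For condition 3, fix the leaves and $G$ so that $\|y-\hat y\|_2\le256\Delta\sqrt K$. Up to a rounding error of $\Delta/2$, the difference $\tilde y_u-y_u$ is an average of $r$ independent centered products of two Gaussians. Each has sub-exponential norm $O(\Delta\sqrt K)$. For $z\ge1$ and large $C_1$, Bernstein's inequality gives
$$\Pr\{\mathcal E,\ |\tilde y_u-y_u|>z\Delta\}\le2e^{-\Omega(rz/K)}\le\Lambda^{-2}2^{-10z}.$$
Take $z=2^{d+|u|}\ge d+|u|$ and sum over the $b^{|u|}$ nodes at each depth. This proves (3).

Now let $d=d_c$. The light items of $c$ have total mass below $2^{d+1}\Delta$, so the heavy items form a $d$-admissible configuration. Hence the decoder's configuration is also $d$-admissible.

Pair the atoms of these two configurations by their ancestors at depth $\min(d,J)$, giving value 0 to a missing partner. There are fewer than $2^{d+2}$ pairs. Paired values differ by at most $6\cdot8^d\Delta$ before the subtraction of $6\Delta$, and by at most $12\cdot8^d\Delta$ after it. The function $(v-t)_+-(v'-t)_+$ has total variation at most $|v-v'|$. Adding the light items, we get
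$$\|e_c\|\le50\cdot16^{d_c}\Delta.$$
Since $16^2<b$, (3) shows that the cells with $d_c\ge1$ contribute $O(\Delta^j\cdot K\Lambda\cdot\Lambda^{-2})$ in expectation.

If $d_c=0$, then $V_c$ has at most one value. Because of the subtraction, this value is at most the heavy frequency in $c$, or at most 0 if there is none. So $e_c$ vanishes unless $c$ contains an item above $t_0$. There are at most $n_0$ such cells, and each has $\|e_c\|\le50\Delta$. $\square$

## 4 Estimating the Residual First Moment

Write $R=m^{res}(k)$ and $\Psi(t)=\sum_i(f_i-t)_+$. One counter holds $\|f\|_1$ exactly, so it suffices to estimate the sum of the top $k$ frequencies. We use the standard identity
$$\|f\|_1-R=\min_{t\ge0}\big(kt+\Psi(t)\big),\tag{4}$$
in which the minimum is attained at $t=f_{(k+1)}$.

*Setting the scale.* A single sample supplies both a threshold and a scale. Estimating a tail by subsampling is a known device; see [16].

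**Lemma 6.** *Let $k'=500k$. Using $O(\frac1\epsilon\log\frac1\epsilon)$ counters, one can compute $t_0\ge0$ and $\rho\ge1$ such that, with probability at least $0.9$,*
$$f_{(k')}\le t_0\le f_{(k+1)}+2\epsilon R/k,\qquad m^{res}(k')\le\rho=O(\max(R,1)).$$

*Proof.* Sample each item with probability $\pi=1/(100k)$. Let $T$ be the total and $U$ the largest of the sampled frequencies, both zero for an empty sample. Each of the following has probability at least $0.99$:

- no top-$k$ item is sampled;
- the sampled mass outside the top $k$ is at most $R/k$;
- $U\ge f_{(k')}$.

Together they give $f_{(k')}\le U\le f_{(k+1)}$ and $T\le R/k$.

Let $R'=m^{res}(k')$. If $f_{(k')}\ge\pi R'/400$, then $T\ge\pi R'/400$. Otherwise the sampled mass outside the top $k'$ has mean $\pi R'$ and variance at most $(\pi R')^2/400$, so $T\ge\pi R'/2$ with probability at least $0.99$. In both cases $\rho=\max(1,400T/\pi)$ is as required.

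Next, hash the sample into $\lceil100/\epsilon^2\rceil$ buckets. With probability at least $0.99$, the sum of $f_if_j$ over ordered colliding pairs $i\ne j$ is at most $\epsilon^2T^2$. A bucket of mass $w$ with largest frequency $v$ contributes at least $w(w-v)\ge(w-v)^2$ to this sum. So the largest bucket mass lies in $[U,U+\epsilon T]$.

We keep only a COUNT-MIN sketch [5] of the bucket masses, of width $O(1/\epsilon)$ and depth $O(\log\frac1\epsilon)$. It never underestimates, and with probability at least $0.99$ all its errors are at most $\epsilon T$. Let $t_0$ be its largest estimate. $\square$

*Hierarchical samples.* Errors of size $\Delta$ in $k$ frequencies can add up to $k\Delta$. We give them random signs, so that they add up to only $\sqrt k\Delta$. The telescoping sum that does this follows the recursive sketches of [3]. Subsampling is also used to cancel errors in [19, 20].

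Let $B=k+\sqrt k/\epsilon$ and $L=\lceil\log k\rceil$, and let $C$ be a large constant. For $0\le l\le L$, set
$$K_l=\lceil CB2^{-l/8}\rceil,\qquad\Lambda_l=\lceil2^lK_l/k\rceil,\qquad\Delta_l=\frac\rho B\,2^{-3l/4}.$$
Level $l$ keeps an independent value sketch, with parameters $K_l$ and $\Lambda_l$, of a set $\mathcal S_l$ of items. It is queried at scale $\Delta_l$.

The set $\mathcal S_0$ is the whole domain. For $l<L$, each cell $c$ of level $l$ gets an independent uniform sign $\sigma_{l,c}$, and $\mathcal S_{l+1}$ consists of the items of $\mathcal S_l$ whose cell has sign $-1$. We put $\sigma_{L,c}=1$.

*Estimator.* Define
$$\hat\Psi(t)=\sum_{l=0}^L2^l\sum_c\sigma_{l,c}\sum_{v\in V_{l,c}}(v-t)_+,\qquad\hat R=\|f\|_1-\min_{t\ge t_0}\big(kt+\hat\Psi(t)\big).$$
Let $\Psi_l(t)=\sum_{i\in\mathcal S_l}(f_i-t)_+$. With exact values, a level $l<L$ would contribute $2^l(\Psi_l-2\Psi_{l+1})$, and level $L$ would contribute $2^L\Psi_L$. These sum to $\Psi$. Therefore
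$$\hat\Psi(t)-\Psi(t)=\sum_{l=0}^L2^l\sum_c\sigma_{l,c}\,e_{l,c}(t).\tag{5}$$
Because the estimator optimizes over $t$, we need a bound that is uniform in $t$.

**Lemma 7.** *Let $e_c$ be finitely many continuous piecewise linear functions on $[t_0,\infty)$, of finite total variation $\|e_c\|$. Suppose that they all vanish for large $t$, or that they all vanish at $t_0$. For independent uniform signs $\sigma_c$,*
$$\mathsf E\sup_t\Big|\sum_c\sigma_ce_c(t)\Big|\le2\Big(\sum_c\|e_c\|^2\Big)^{1/2}.$$

*Proof.* Consider the first case, and discard the zero functions. Draw $U_c$ with density $|e_c'|/\|e_c\|$, and put $s_c=-\operatorname{sign}e_c'(U_c)$. Then $e_c(t)=\|e_c\|\,\mathsf E[s_c1_{U_c>t}]$. By Jensen's inequality, it suffices to prove the bound for the functions $\|e_c\|s_c1_{U_c>t}$ with the $U_c$ fixed. Their signed sums are partial sums, in decreasing order of $U_c$, of independent variables $\pm\|e_c\|$. Doob's $L^2$ inequality gives the bound. The second case is symmetric. $\square$

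**Lemma 8.** *Fix $t_0$ and $\rho$ satisfying the conclusion of Lemma 6. With probability at least $0.8$, $\sup_{t\ge t_0}|\hat\Psi(t)-\Psi(t)|=O(\epsilon\rho)$.*

*Proof.* Each item lies in $\mathcal S_l$ with probability $2^{-l}$. Hence
$$\mathsf E\sum_{i\in\mathcal S_l}\min(f_i,\Delta_l)\le2^{-l}(k'\Delta_l+\rho)\le501\,B\,2^{-l/4}\Delta_l.$$
So (2) fails at level $l$ with probability at most $\frac{501}C2^{-l/8}$. Let $\mathcal E_l$ be the event that (2) and the event of Lemma 4 both hold at level $l$. Since $\Lambda_l\ge C2^{7l/8}$, all the $\mathcal E_l$ hold with probability at least $0.9$ when $C$ is large.

In expectation, at most $k'2^{-l}$ items of $\mathcal S_l$ exceed $t_0$. Also $K_l/\Lambda_l\le k2^{-l}$. Applying Lemma 5 conditionally on $\mathcal S_l$ gives
$$\mathsf E\Big[1_{\mathcal E_l}\sum_c\|e_{l,c}\|^j\Big]=O(\Delta_l^j\,k2^{-l}),\qquad j=1,2.$$

For $l<L$, the signs of level $l$ are independent of $\mathcal E_l$ and the functions $e_{l,c}$. By Lemma 7, the supremum of the absolute value of the $l$-th term of (5), multiplied by $1_{\mathcal E_l}$, has expectation
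$$O\big(2^l\Delta_l\sqrt{k2^{-l}}\big)=O\big(2^{-l/4}\sqrt k\,\Delta_0\big).$$
For $l=L$, the case $j=1$ gives $O(k\Delta_L)=O(k^{1/4}\Delta_0)$. The total is $O(\sqrt k\Delta_0)=O(\epsilon\rho)$, and Markov's inequality finishes the proof. $\square$

*Proof (of Theorem 1).* The lower bound is Lemma 2. For the upper bound, the conclusions of Lemmas 6 and 8 hold together with probability at least $0.7$.

The function minimized in (4) has slope at most $k$. So restricting it to $t\ge t_0$ raises its minimum by at most $2\epsilon R$. Hence $|\hat R-R|=O(\epsilon\max(R,1))$. Divide $\epsilon$ by a constant so that this is at most $\frac\epsilon2\max(R,1)$, and round $\hat R$ to the nearest integer. Rounding at most doubles the error, and it gives the exact answer when $R=0$.

The number of counters used by the levels is
$$O\Big(\sum_lK_l\log\Lambda_l\Big)=O\Big(\sum_lB2^{-l/8}\big(l+\log\tfrac{2B}k\big)\Big)=O\big(B\log\tfrac{2B}k\big)=O(W).$$
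Since $W$ increases with $k$, Lemma 6 also uses $O(W)$ counters. $\square$

## 5 Generalizing to Higher Moments

In this section frequencies may be negative, $R=F_p^{res}(k)$, and the hypotheses of Theorem 2 hold. Constants may depend on $p$.

**Lemma 9.** *$R$ can be estimated to within $1\pm\epsilon$ in the space stated in Theorem 2.*

*Proof.* Use levels $0,\dots,L$ with $L=\lceil\log(100N)\rceil$. Each item of $\mathcal S_l$ gets its own uniform sign $\sigma_{l,i}$ and passes to $\mathcal S_{l+1}$ if the sign is $-1$. Then $\mathcal S_{L+1}$ is empty with probability at least $0.99$.

Each level keeps a fully random COUNTSKETCH [4] with $O(\log N)$ rows of $O(K)$ buckets, where $K\ge k$ is chosen below. Put
$$\delta^2=\frac{100(L+1)N^{1-2/p}R^{2/p}}K,\qquad\delta_l=2^{-l/2}\delta.$$
By the inequalities of Hölder and Markov, with probability at least $0.99$ the items of $\mathcal S_l$ outside the top $k$ of $f$ have second moment at most $K\delta_l^2$, for every $l$.

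At a level where this holds, the error of one row's estimate of $f_i$ is symmetric, and is at most $\delta_l/2$ in absolute value with probability at least $0.9$. So, except with probability $N^{-3}$, the interval between the lower and upper quartiles of the row estimates contains $f_i$ and has length at most $\delta_l$. Let $\mathcal E_l$ be the event that this holds for every item at each of the levels $0,\dots,l$ that it reaches.

For $i\in\mathcal S_l$, intersect its intervals from levels $0,\dots,l$. Let $\alpha$ and $\beta$ be the least and greatest absolute values in the intersection. Set $\hat a_{i,l}=\beta^p$ if $\beta\le2\alpha$, and $\hat a_{i,l}=0$ otherwise. On $\mathcal E_l$, the first case implies $\beta\le2|f_i|$ and the second implies $|f_i|<2\delta_l$. In both cases
$$\big|\hat a_{i,l}-|f_i|^p\big|=O(|f_i|^{p-1}\delta_l).\tag{6}$$
The algorithm returns
$$\max_{t\ge0}\Big(\sum_ig_i(t)-kt\Big),\qquad\text{where }g_i(t)=\sum_{l\le L:\ i\in\mathcal S_l}2^l\sigma_{l,i}\min(\hat a_{i,l},t).$$

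Suppose that $\mathcal E_L$ holds and $\mathcal S_{L+1}$ is empty. The coefficients in $g_i$ then sum to 1, and only the last is positive. Let $D$ be the set of top-$k$ items with $|f_i|\ge2\delta$. For $i\in D$, the values $\hat a_{i,l}$ are at least $|f_i|^p$ and do not increase with $l$. Hence $g_i(t)\le t$ for all $t$, with equality at $t^*=f_{(k+1)}^p$.

The remaining items satisfy $\sum_{i\notin D}|f_i|^{2p-2}\le Q$, where $Q=R^{2-2/p}+k(2\delta)^{2p-2}$. The signs of level $l$ are independent of $\mathcal E_l$ and the values $\hat a_{i,l}$. Apply Lemma 7 to the functions $\min(\hat a_{i,l},t)-\min(|f_i|^p,t)$, for $i\in\mathcal S_l\setminus D$. By (6), the expected uniform error of level $l$, restricted to $\mathcal E_l$, is $O(2^l\delta_l\sqrt{2^{-l}Q})=O(\delta\sqrt Q)$. So, with overall probability at least $2/3$,
$$\sup_t\Big|\sum_{i\notin D}\big(g_i(t)-\min(|f_i|^p,t)\big)\Big|=O\big(L(\delta R^{1-1/p}+\sqrt k\,\delta^p)\big).$$
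This is at most $\epsilon R$ for some $K=k+\tilde O\big(N^{1-2/p}(\epsilon^{-2}+(\sqrt k/\epsilon)^{2/p})\big)$.

Finally, $|D|t+\sum_{i\notin D}\min(|f_i|^p,t)-kt$ is at most $R$ for all $t$, and equals $R$ at $t^*$. So the output is within $\epsilon R$ of $R$. $\square$

The matching instance hides many spikes in unit noise, in the spirit of Gap-$\ell_\infty$ [1] and of the composed problems in [21].

**Lemma 10.** *If $k$ exceeds a large enough constant, every algorithm uses $s=\Omega\big(N^{1-2/p}(\sqrt k/\epsilon)^{2/p}\big)$ bits.*

*Proof.* Let $N'=\lfloor N/2\rfloor$, $n=\lfloor k/8\rfloor$, $g=\lfloor\sqrt n/12\rfloor$ and $\tau=\lceil(3\epsilon N/g)^{2/p}\rceil$. Alice has an $N'\times\tau$ matrix of uniform signs, with rows $\xi_i$ and row sums $x_i$. She feeds $x$ to the algorithm and sends its state $M$.

Choose an independent uniform position in each row. All information quantities below are conditioned on these positions. Let $\eta_i$ be row $i$ with its chosen position erased. Bob receives a uniform $k$-subset $S$ of the rows, the values $\eta_i$ for $i\notin S$, and the values $|x_i|$ for $i\in S$.

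*The state says little about the rows in $S$.* Fix any coins for the algorithm, and let $\iota_i=I(\xi_i;M\mid\xi_{<i},\eta_{>i})$. We use the chain rule together with the fact that $I(U;M\mid V)\le I(U;M\mid V,V')$ when $U$ is independent of $(V,V')$. First,
$$s\ge\sum_iI(\xi_i;M\mid\xi_{<i},\eta_{\ge i})=\sum_i\frac1\tau\sum_{j=1}^\tau I(\xi_{ij};M\mid\xi_{i,-j},\xi_{<i},\eta_{>i})\ge\frac1\tau\sum_i\iota_i .$$
Second, for each fixed $S$ we have $I(\xi_S;M\mid\eta_{\bar S})\le\sum_{i\in S}\iota_i$. Averaging over $S$ gives
$$I(\xi_S;M\mid S,\eta_{\bar S})\le k\tau s/N'.\tag{7}$$

*Bob can estimate agreements.* By the Paley–Zygmund inequality, $|x_i|\ge\sqrt\tau/2$ with probability at least $3/16$. So with probability at least $\frac12$, the set $S$ contains $n$ such rows. Condition on this event, which Bob's input determines. The signs $X\in\{\pm1\}^n$ of the first $n$ such row sums are uniform and independent of Bob's input.

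Given a uniform $Y\in\{\pm1\}^n$, Bob makes the following updates.

- In each row outside $S$, he subtracts the signs he knows, leaving $\pm1$.
- To the $j$-th of the $n$ selected rows, he adds $Y_j|x_i|$.
- To every other row of $S$, he adds $2\tau$.
- For an integer $a\in[0,n]$ of his choice, he creates $n-a$ new items of frequency $\tau$.

Apart from the $N'-k$ unit entries, there are now exactly $k+A-a$ non-zero entries, each at least $\sqrt\tau$ in absolute value. If $A\le a$, then $R\le N'-k$. If $A\ge a+g$, then $R\ge N'-k+3\epsilon N$. The estimate distinguishes these cases.

Except with probability $\frac1{1600}$, we have $|A-n/2|\le20\sqrt n$. Bob tries $O(1)$ values of $a$, spaced $g$ apart and covering this range, on copies of $M$. This locates $A$ to within $g\le\frac18\sqrt{n/2}$.

Amplify the algorithm by a constant factor and fix its coins so that Bob errs with probability at most $\frac1{400}$. By Lemma 1(a) with $q=2$, the left side of (7) is at least $\frac12\cdot\frac n6$. Hence $s=\Omega(N/\tau)$. Since $\epsilon N\ge\sqrt k$, we have $\tau=O((\epsilon N/\sqrt k)^{2/p})$, and the lemma follows. $\square$

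*Proof (of Theorem 2).* The upper bound is Lemma 9. We treat the three terms of the lower bound in turn.

For the term $k$, Alice encodes $k$ bits by inserting one item from each of $k$ pairs. Bob inserts one more item, and $R=0$ exactly when it was already present. The one-way lower bound for indexing gives $\Omega(k)$.

For the second term, Ganguly [7] shows that estimating $\sum_i|f_i|^p$ to within $1\pm\epsilon$, over streams of length $N^{O(1)}$, needs $\Omega(N^{1-2/p}\epsilon^{-2}/\log N)$ bits when $p>2$ and $C_pN^{-1/p}\le\epsilon\le\frac1{10}$. We run this problem on $N-k$ items and add $k$ items of larger frequency.

The third term is Lemma 10 when $k$ is large, and is dominated by the second otherwise. $\square$

## A Proof of Lemma 3

*Proof.* We count descriptions, listing the triples in the order of their cells. The multiset of cells of the nodes $u_j$ can be chosen in $\binom{K\Lambda+K}{K}\le(e(\Lambda+1))^K$ ways. This also fixes the number $s\le K$ of triples. Since $\sum_j|u_j|\le K$, there are at most $4^K$ choices for the depths and at most $b^K$ for the paths from the roots.

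Fix the nodes $u_j$. Their subtrees are disjoint, and on the subtree of $u_j$ the candidate equals $a_j\Delta\phi(v_j)$. Let $\gamma_j$ be the least positive integer such that, on this subtree, the candidate is within distance $\gamma_j\Delta$ of $y$. By the Cauchy–Schwarz inequality, $\sum_j\gamma_j\le K+xK\le2xK$. So there are at most $(2ex)^K$ sequences $(\gamma_j)$, and each satisfies $\prod_j\gamma_j\le(2xK/s)^s\le(2ex)^K$.

Fix such a sequence. The entry of the candidate at $u_j$ is $a_j\Delta2^{-|u_j|}$, and it is within $\gamma_j\Delta$ of $y_{u_j}$. This leaves at most $3\cdot2^{|u_j|}\gamma_j$ values of $a_j$.

Fix $a_j$. If $\lceil\log a_j\rceil\le|u_j|$, then $v_j=u_j$. Otherwise, suppose that two possible nodes $v_j$ have different ancestors at depth $d$. On the subtree, the two corresponding vectors are at distance at least $a_j\Delta2^{-d}$ and at most $2\gamma_j\Delta$. Hence $d\ge\log a_j-\log(2\gamma_j)$. The possible nodes $v_j$ therefore differ only in the last $3+\log\gamma_j$ steps of their paths, so there are at most $b^3\gamma_j^9$ of them.

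Altogether, the pairs $(a_j,v_j)$ can be chosen in at most $(6b^3)^K\prod_j\gamma_j^{10}\le(6b^3)^K(2ex)^{10K}$ ways. Since $\Lambda,x\ge2$, the product of all these counts is at most $(\Lambda x)^{C_0K}$ for an absolute constant $C_0$. $\square$
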